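# Functional deconvolution on a grid with long-memory noise: sharp limits of the fractional Brownian sheet approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhaddou and Liu (2018) study anisotropic functional deconvolution in a model driven by a fractional Brownian sheet, and assert that it is asymptotically equivalent to sampling on a grid. We determine how far this is true. The grid errors are stationary and Gaussian, with long memory in every direction. Their spectral density is that of the sheet times a factor that is bounded away from zero and infinity and has a finite power expansion. The blurring operator is regular smooth, and the signal lies in a periodic mixed Besov ball $B^{\mathbf s}_{p,q}$ with all $s_k>\max\{1/2,1/p\}$.

In every dimension $r\ge2$ we compute a critical smoothness for each direction. If all critical values are exceeded, the Le Cam distance tends to 0. If the smoothness in one direction is below its critical value, the distance tends to 1, however the noise level of the sheet is chosen. At a critical value, equivalence fails when $p<\infty$. In particular, power-law covariances and an invariance principle do not guarantee equivalence on any such ball, however smooth.

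**AMS Subject Classification:** 62B15, 62G08, 62G20, 62M40

## 1. Introduction.

Let $f$ be an unknown periodic function on $U=[0,1]^2$, blurred by a known operator $K$. The leading example is
$$Kf(t,x)=\int_0^1 g(t-v,x)f(v,x)\,dv. \tag{1}$$
In the *grid model* one observes
$$Y_{il}=Kf(i/N,l/N)+\xi_{il},\qquad 1\le i,l\le N, \tag{2}$$
where $\xi$ is a centered stationary Gaussian field with known covariance and long memory. In the *sheet model* one observes
$$dY(t,x)=Kf(t,x)\,dt\,dx+\varepsilon\,dB^{\alpha}(t,x), \tag{3}$$
where $B^\alpha$ is a fractional Brownian sheet with Hurst indices $1-\alpha_k/2$ and $0<\alpha_k<1$.

Functional deconvolution goes back to Pensky and Sapatinas (2009). Benhaddou, Pensky and Picard (2013) obtained dimension-free rates under white noise and mixed smoothness. Benhaddou and Liu (2018), following the approach of Wang (1996) to long memory, studied model (3). They assume that the covariances of $\xi$ decay like $n_1^{-\alpha_1}n_2^{-\alpha_2}$ and that its normalized partial sums converge to $B^\alpha$. They state, without proof, that this makes (2) and (3) asymptotically equivalent.

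We give this term its standard meaning. The Le Cam distance $\Delta\in[0,1]$ is the smallest total variation error, uniform in $f$, with which each model can be simulated from the other without knowledge of $f$. Asymptotic equivalence means $\Delta\to0$.

For independent errors, equivalence was proved by Brown and Low (1996) in one dimension, by Carter (2006) in low dimensions, and by Reiß (2008) for Sobolev smoothness $s>r/2$ in any dimension $r$. Brown and Zhang (1998) proved nonequivalence at the boundary. The closest result for dependent errors is due to Schmidt-Hieber (2014). For one-dimensional fractional Gaussian noise with long memory, he showed that the threshold is $1/2$ on Sobolev-type ellipsoids. Dette and Kroll (2021) treated Gauss–Markov processes. We know of no corresponding published result for long-memory random fields.

This paper gives a necessary and sufficient condition for the equivalence of (2) and (3), under Assumptions A.1–A.3 below and for Besov index $p<\infty$. For $p=\infty$, only the critical values themselves remain undecided. To illustrate the condition, take $p=2$ and let $\nu_1$ be the degree of ill-posedness of (1).

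- If $\xi$ consists of the increments of the sheet itself, equivalence holds exactly when $s_1+\nu_1>(1+\alpha_2)/2$ and $s_2>(1+\alpha_1)/2$.
- If the covariance is $(1+|n_1|)^{-0.99}(1+|n_2|)^{-0.5}$, it holds exactly when $s_1+\nu_1>37.5$ and $s_2>37$.
- In dimension $r$, with all $\alpha_k$ equal to $\alpha_0$ and $r\alpha_0>4$, the increments of the sheet require smoothness above $(5r-4)\alpha_0/8$ in the unblurred directions.

The first threshold comes from aliasing, as it does for independent errors. The other two have a different cause, a small mismatch of information that accumulates over many low frequencies.

Section 2 sets up the models and describes the passage from one to the other. Section 3 states the lower and upper bounds for $\Delta$, and Section 4 gives examples. Section 5 covers dimension $r$. The proofs are in Section 6.

## 2. Transfer Algorithm.

Until Section 5 we have $r=2$, but the notation is valid for any $r$. Write
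$$\langle y\rangle=1+|y|,\qquad \langle\lambda\rangle^{\mathbf t}=\prod_k\langle\lambda_k\rangle^{t_k},\qquad |\lambda|^{\mathbf b}=\prod_k|\lambda_k|^{b_k},\qquad |\mathbf b|=\sum_k b_k .$$
A scalar added to a vector is added to every coordinate, and $\mathbf u_k$ is the $k$-th unit vector. The letters $c,C$ denote positive constants independent of $N$, and $L$ denotes any quantity bounded by $C(\log N)^C$.

Let $e_\lambda(\mathbf x)=\exp(2\pi\mathrm i\lambda\cdot\mathbf x)$. For a function or finite measure $u$ on $U$, put $\hat u(\lambda)=\int\bar e_\lambda\,du$. The Fourier coefficients of $h$ are $h_{\mathbf m}=\hat h(\mathbf m)$, $\mathbf m\in\mathbb Z^r$. The mixed Sobolev space $H^{\mathbf t}$ is defined by $\|h\|_{\mathbf t}^2=\sum_{\mathbf m}\langle\mathbf m\rangle^{2\mathbf t}|h_{\mathbf m}|^2$. Set
$$a=\sum_k\alpha_k,\qquad \delta=N^{-a/2},\qquad \kappa_k=\frac{1-\alpha_k}2\in\Big(0,\frac12\Big),\qquad w(\lambda)=\prod_k|\lambda_k|^{-2\kappa_k}.$$
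The sheet has the product covariance given in equation (4) of Benhaddou and Liu (2018), normalized by $\operatorname{Var}\int u\,dB^\alpha=\int_{\mathbb R^r}|\hat u|^2w$. Our $\varepsilon$ is their $\varepsilon^{\overline\alpha}$.

**Assumption A.1.** The covariance of $\xi$ at lag $\mathbf n$ is $\int_{[-1/2,1/2]^r}e_\lambda(\mathbf n)w(\lambda)\ell(\lambda)\,d\lambda$. The function $\ell$ is even, satisfies $c\le\ell\le C$, and has the form
$$\ell(\lambda)=1+\sum_{\mathbf b\in\mathcal B}c_{\mathbf b}(\lambda)|\lambda|^{\mathbf b}. \tag{4}$$
Here $\mathcal B\subset[0,\infty)^r\setminus\{0\}$ is finite, possibly empty. Each $c_{\mathbf b}$ is bounded, and is continuous and nonzero at the origin.

A constant factor in $\xi$ can be removed by rescaling, so $\ell(0)=1$ is no restriction.

**Assumption A.2.** The linear operator $K$ preserves real functions and is regular smooth: for some $\nu\in[0,\infty)^r$ and every $\mathbf t\in\mathbb R^r$, it is an isomorphism of $H^{\mathbf t}$ onto $H^{\mathbf t+\nu}$.

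With $\nu=(\nu_1,0)$, this covers the Fourier multipliers of modulus $\asymp\langle m_1\rangle^{-\nu_1}$ with which Benhaddou and Liu compute. It also covers (1) if the coefficients $g_m(x)$ of $g(\cdot,x)$ are smooth and periodic, with $|g_m|\ge c\langle m\rangle^{-\nu_1}$ and $|\partial_x^ng_m|\le C_n\langle m\rangle^{-\nu_1}$. Indeed, $\langle m\rangle^{\nu_1}g_m$ and its reciprocal are then uniformly bounded multipliers of every Sobolev space in $x$.

We first place both models in one Hilbert space. Let $Q=(-N/2,N/2]^r$, and let $\ell_N(\lambda)$ equal $\ell(\lambda/N)$ on $Q$ and $1$ elsewhere. If the measure $u$ has masses $u_{\mathbf l}$ at the grid points $\mathbf l/N$, a change of variables gives
$$\operatorname{Var}\sum_{\mathbf l}u_{\mathbf l}\xi_{\mathbf l}=\delta^2\int_Q|\hat u|^2w\ell_N .$$
In $L^2(\mathbb R^r)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, consider the subspaces
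$$\mathcal M=\text{closure of }\{\sqrt w\,\hat u:u\in L^2(U)\},\qquad \mathcal M_N=\{\mathbb I_Q\sqrt{w\ell_N}\,\hat u:u\text{ carried by the grid}\}.$$
Define $Sh\in\mathcal M$ and $S_Nh\in\mathcal M_N$ by requiring, for all $u$ of the respective kind,
$$(\sqrt w\,\hat u,Sh)=\int\bar h\,du,\qquad (\mathbb I_Q\sqrt{w\ell_N}\,\hat u,S_Nh)=\int\bar h\,du. \tag{5}$$
For real $h$, both vectors lie in the real Hilbert space $\{F:F(-\lambda)=\overline{F(\lambda)}\}$. Let $Z$ be white noise on that space. Models (3) and (2) are exactly equivalent to
$$X=SKf+\varepsilon Z\qquad\text{and}\qquad X=S_NKf+\delta Z, \tag{6}$$
respectively. By (5), the component of $X$ in $\mathcal M$, or in $\mathcal M_N$, reproduces the data. The orthogonal component is independent pure noise.

**Lemma 1.** *For $u\in L^2(U)$ and $h\in H^\kappa$,*
$$\int|\hat u|^2w\asymp\|u\|_{-\kappa}^2,\qquad \|Sh\|\asymp\|h\|_\kappa. \tag{7}$$
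*Under A.1, if $\sum|h_{\mathbf m}|<\infty$, then*
$$\|S_Nh\|^2\le C\sum_{\mathbf m\in Q\cap\mathbb Z^r}\langle\mathbf m\rangle^{2\kappa}\Big|\sum_{\mathbf n\in\mathbb Z^r}h_{\mathbf m+N\mathbf n}\Big|^2. \tag{8}$$

The next lemma compares the information that the two models carry about one frequency. Put $\rho_N(\mathbf m)=\|S_Ne_{\mathbf m}\|^2/\|Se_{\mathbf m}\|^2$. Let $\mathbb P_{\mathbf m}$ and $\mathbb E_{\mathbf m}$ refer to a random vector $\lambda$ with density $|Se_{\mathbf m}|^2/\|Se_{\mathbf m}\|^2$.

**Lemma 2.** *The coordinates of $\lambda$ are independent, the law of $\lambda_k$ depends only on $(\alpha_k,m_k)$, and $\mathbb P_{\mathbf m}(|\lambda_k-m_k|>y)\le C/y$. Under A.1, if all $|m_k|\le N/4$, then*
$$\big|1-\rho_N(\mathbf m)-\mathbb E_{\mathbf m}(\ell_N-1)\big|\le C\,\mathbb E_{\mathbf m}(\ell_N-1)^2+CN^{-1/2}. \tag{9}$$

**Lemma 3.** *Assume A.1. On trigonometric polynomials whose frequencies satisfy $|m_k|\le N/4$, one has $S_N-S=\Gamma_1+\Gamma_2$, where the linear maps $\Gamma_1,\Gamma_2$ satisfy*
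$$\|\Gamma_1h\|\le L\sum_{\mathbf b\in\mathcal B}N^{-|\mathbf b|}\|h\|_{\kappa+\mathbf b},\qquad \|\Gamma_2e_{\mathbf m}\|\le LN^{-1/2}\langle\mathbf m\rangle^{\kappa}. \tag{10}$$

Let $\Psi_\omega$ be the tensor products of real periodized Meyer wavelets. We number the levels from $0$, so that level $\mathbf j$ has $\asymp2^{|\mathbf j|}$ functions, with frequencies $\langle m_k\rangle\asymp2^{j_k}$. Let $\beta_\omega$ be the coefficients of $f$, and $\beta_{\mathbf j}$ the vector of those at level $\mathbf j$. Then $\|f\|_{\mathbf t}^2\asymp\sum_{\mathbf j}2^{2\mathbf j\cdot\mathbf t}\|\beta_{\mathbf j}\|_{\ell^2}^2$ for every $\mathbf t$.

Fix $\zeta\in(0,1)$ and put $T=N^\zeta$. Let $\Pi$ be the projection on the frequencies $\Lambda=\{\mathbf m:\prod_k\langle m_k\rangle\le T\}$, and let $\theta=\Pi Kf$. Apart from truncation errors, the two drifts in (6) differ by $d=(S_N-S)\theta$.

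We estimate $d$ in the sheet model with $\varepsilon=3\delta$. The statistics
$$\tilde\theta=\sum_{\mathbf m\in\Lambda}\Big(\int\bar e_{\mathbf m}\,dY\Big)e_{\mathbf m},\qquad \tilde\beta_\omega=\int(K^{-1})^*\Psi_\omega\,dY$$
are unbiased for $\theta$ and $\beta_\omega$. By (7) and A.2, the standard deviation of $\tilde\beta_\omega$ is at most $\sigma_{\mathbf j}=C\delta\,2^{\mathbf j\cdot(\nu-\kappa)}$. Put
$$\tilde f=\sum_{\omega:\,2^{|\mathbf j|}\le T}\tilde\beta_\omega\,\mathbb I\big(|\tilde\beta_\omega|>\sigma_{\mathbf j}\log N\big)\Psi_\omega,\qquad \tilde d=\Gamma_1\Pi K\tilde f+\Gamma_2\tilde\theta. \tag{11}$$
Here $\tilde f$ is the estimator of Benhaddou and Liu with different tuning.

The algorithm splits the observation into two independent noisier copies. It estimates $d$ from the first copy and corrects the drift of the second. It then estimates $d$ from the corrected second copy, corrects the first, and averages the two. This two-step device is due to Nussbaum (1996).

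## 3. Critical smoothness and asymptotic equivalence.

Write $p'=\min\{p,2\}$.

**Assumption A.3.** The function $f$ ranges over
$$B^{\mathbf s}_{p,q}(A)=\Big\{f:\ \|f\|_B:=\Big(\sum_{\mathbf j}\big[2^{\mathbf j\cdot(\mathbf s+1/2-1/p)}\|\beta_{\mathbf j}\|_{\ell^p}\big]^q\Big)^{1/q}\le A\Big\},$$
where $A>0$, $1\le p,q\le\infty$ and $\min_ks_k>1/p'$.

These are the balls of Benhaddou and Liu, who write $\pi$ for $p$. By Hölder's inequality, their elements satisfy
$$\|\beta_{\mathbf j}\|_{\ell^2}\le\|\beta_{\mathbf j}\|_{\ell^{p'}}\le C\,2^{-\mathbf j\cdot(\mathbf s+1/2-1/p')}. \tag{12}$$
Thus $Kf\in H^{\mathbf t}$ for some $\mathbf t$ with all $t_k>1/2$, and both models are well defined.

Let $\Delta_N(\varepsilon)$ be their Le Cam distance over $B^{\mathbf s}_{p,q}(A)$. Define
$$D_k=2s_k+2\nu_k+\alpha_k,\qquad \mu_k=\max_{\mathbf b\in\mathcal B}\frac{1+2b_k}{2|\mathbf b|},\qquad D_k^*=\max\Big\{a+\frac2{p'},\ a\mu_k\Big\}, \tag{13}$$
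with $\mu_k=0$ if $\mathcal B$ is empty.

**Theorem 1.** *Let $r=2$ and assume A.1–A.3.*

*(i) If $D_k<D_k^*$ for some $k$, then $\inf_{\varepsilon>0}\Delta_N(\varepsilon)\to1$ as $N\to\infty$.*

*(ii) If $D_k=D_k^*$ for some $k$ and $p<\infty$, then $\liminf_N\inf_{\varepsilon>0}\Delta_N(\varepsilon)>0$.*

**Theorem 2.** *Let $r=2$ and assume A.1–A.3. If $D_k>D_k^*$ for every $k$, then $\Delta_N(N^{-a/2})\le CN^{-c}$.*

**Remark 1.** For $p<\infty$, the models are therefore asymptotically equivalent for some choice of $\varepsilon$ if and only if $D_k>D^*_k$ for all $k$. The condition does not involve $q$, $A$, or the sizes and signs of the coefficients in (4).

**Remark 2.** The term $a+2/p'$ accounts for signals that the grid misses. To understand $a\mu_k$, note that about $M=N^{a/D_k}$ coefficients in direction $k$ can be as large as their noise. On these, the monomial $\mathbf b$ changes the information by a relative amount $\eta=M^{b_k}N^{-|\mathbf b|}$. The change matters when $\eta\sqrt M$ does not tend to zero. The same square root law governs the comparison of Gaussian samples of different sizes; see Axelrod et al. (2022). Here the change varies with the frequency, so no choice of $\varepsilon$ removes it.

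**Remark 3.** Under Theorem 2, risk bounds for bounded losses transfer between the models with error $O(N^{-c})$. Theorem 1 shows that this general transfer cannot be extended. It does not say that the two models have different estimation rates.

## 4. Examples.

Take $\nu=(\nu_1,0)$. Suppose first that $\ell(\lambda)=\prod_k\ell^{(k)}(\lambda_k)$, where the factors are even, bounded away from zero and infinity, and satisfy $\ell^{(k)}(y)=1+(c_k+o(1))|y|^{\gamma_k}$ at $0$, with $c_k\ne0$ and $\gamma_k>0$. Then A.1 holds with $\mathcal B=\{\gamma_k\mathbf u_k\}_k$, and
$$\mu_k=\max\Big\{1+\frac1{2\gamma_k},\ \max_{l\ne k}\frac1{2\gamma_l}\Big\}. \tag{14}$$

**1. Increments of the sheet.** For the increments of $B^\alpha$ over unit cells,
$$\ell^{(k)}(y)=|y|^{1-\alpha_k}\frac{\sin^2\pi y}{\pi^2}\sum_{n\in\mathbb Z}|y+n|^{\alpha_k-3}=1-\frac{\pi^2y^2}3+o(y^2).$$
So $\gamma_k=2$ and $\mu_k=5/4$. The same values hold for the Gaussian field with product fractional ARIMA covariance, where $\ell^{(k)}(y)=|\sin(\pi y)/(\pi y)|^{\alpha_k-1}$. Since $a<2$, the condition of Theorem 2 becomes
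$$s_1+\nu_1>\frac1{p'}+\frac{\alpha_2}2,\qquad s_2>\frac1{p'}+\frac{\alpha_1}2 .$$

**2. Exact power-law covariances.** Let the covariance be proportional to $\prod_k\langle n_k\rangle^{-\alpha_k}$. The classical expansion of the polylogarithm at $1$ gives
$$\sum_n\langle n\rangle^{-\alpha_k}e^{2\pi\mathrm iny}=C|y|^{\alpha_k-1}+2\zeta_{\rm R}(\alpha_k)-1+o(1),$$
where the Riemann zeta value $\zeta_{\rm R}(\alpha_k)$ is negative. The sum is continuous away from $0$. It is also bounded away from zero: by strict convexity of $(1+n)^{-\alpha_k}$, it is a positive combination of Fejér kernels that includes the constant kernel. Hence $\gamma_k=1-\alpha_k$.

For $p\ge2$, the critical values of $(s_1+\nu_1,\ s_2)$ compare as follows.

| $(\alpha_1,\alpha_2)$ | Example 1 | Example 2 |
|---|---|---|
| $(0.8,\ 0.2)$ | $(0.6,\ 0.9)$ | $(1.35,\ 1.15)$ |
| $(0.99,\ 0.5)$ | $(0.75,\ 0.995)$ | $(37.5,\ 37)$ |

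In the last column, the critical value of $s_2$ comes from the term $1/(2\gamma_1)$ in (14). The spectrum in time thus dictates the smoothness needed across profiles.

**3. Measurement error.** Add independent white noise to Example 1. The covariance is no longer a product, and $\mathcal B$ gains the element $(1-\alpha_1,1-\alpha_2)$. So $\mu_k=\max\{5/4,\ (3-2\alpha_k)/(4-2a)\}$.

**4. Two memory parameters.** This example shows that no amount of smoothness suffices for all noises with a given $\alpha$.

**Corollary 1.** *Fix $\alpha\in(0,1)^2$, an operator satisfying A.2 and a ball satisfying A.3. There is a stationary Gaussian field $\xi$ with covariance $\asymp\langle n_1\rangle^{-\alpha_1}\langle n_2\rangle^{-\alpha_2}$, whose partial sums divided by $N^{2-a/2}$ converge in distribution to $B^\alpha$, and for which $\inf_\varepsilon\Delta_N(\varepsilon)\to1$.*

**Proof.** Let $0<\gamma<1-\alpha_1$ and $\alpha'=(\alpha_1+\gamma,\alpha_2)$. Let $\xi$ be the sum of the increment fields of independent sheets $B^\alpha$ and $B^{\alpha'}$. Both covariances are positive, so their sum has the stated order. By self-similarity, the normalized partial sums have the law of $B^\alpha+N^{-\gamma/2}B^{\alpha'}$ on the grid. Finally, (14) applies with $\gamma_1=\gamma$, so $D_1<D_1^*$ for small $\gamma$. $\square$

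## 5. The $r$-dimensional case: critical smoothness and asymptotic equivalence.

Now let $U=[0,1]^r$. Model (2) has $N^r$ observations at the points $\mathbf l/N$, $\mathbf l\in\{1,\dots,N\}^r$. Model (3) is driven by the $r$-parameter sheet with $\alpha\in(0,1)^r$.

**Theorem 3.** *Under A.1–A.3, Theorems 1 and 2 hold for every $r\ge2$, with $D_k$ and $D_k^*$ given by (13).*

Inserting $\mu_k=5/4$ gives the following.

**Corollary 2.** *Let $\xi$ be the increment field of the sheet, and assume A.2 and A.3 with $p<\infty$. The two models are asymptotically equivalent for some choice of $\varepsilon$ if and only if, for every $k$,*
$$s_k+\nu_k>\frac12\sum_{l\ne k}\alpha_l+\max\Big\{\frac12,\ \frac1p,\ \frac{\alpha_1+\dots+\alpha_r}8\Big\}.$$

**Remark 4.** Let all $\alpha_k$ equal $\alpha_0$. Although the rate exponents in the sheet model are dimension-free, the smoothness needed for equivalence grows at least linearly in $r$. Under A.1 the critical value of $s_k+\nu_k$ is at least $1/p'+(r-1)\alpha_0/2$, and $\ell\equiv1$ attains this bound.

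For the increments of the sheet, with $p=2$ and $r\alpha_0>4$, the critical value is $(5r-4)\alpha_0/8$. When $r\ge5$, its limit as $\alpha_0\uparrow1$ exceeds the threshold $r/2$ of Reiß (2008). Arbitrarily weak long memory therefore makes the threshold jump.

## 6. Proofs.

We work in dimension $r$, which proves Theorems 1–3 together. Lemmas 1–3 are proved in Section 6.3.

### 6.1 Proof of the lower bounds.

The function
$$\psi(y)=\frac{y+4}{y+8}\cdot\frac{y^2}{y^2+2y+16}$$
increases from $0$ to $1$ on $[0,\infty)$.

**Lemma 4.** *Consider two models $X=S_j\theta+Z$, $j=1,2$, with $\theta$ in a Euclidean space $\mathcal T$. Put $G_j=S_j^*S_j$ and suppose $\min_j\|G_j\|\le C_0$. Let $\gamma_n$ be the eigenvalues of $G_2-G_1$, and put $\mathcal D^2=\sum_n\min\{1,\gamma_n^2\}$.*

*For each $\tau\in(0,1]$ there is a centered Gaussian vector $\theta\in\mathcal T$, with covariance at most $\tau^2I$, such that the Le Cam distance over any Borel set $\Theta\subset\mathcal T$ is at least*
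$$\psi(c\tau^2\mathcal D)-\mathbb P(\theta\notin\Theta).$$
*The constant $c$ depends only on $C_0$.*

**Proof.** After exchanging the models if necessary, the positive eigenvalues contribute at least half of $\mathcal D^2$. Restrict both models to the span of their eigenvectors. On that span $G_1\preceq G_2$, and hence $\|G_1\|\le C_0$.

Take the prior $N(0,\tau^2I)$ on this span. The posteriors are Gaussian with covariances $\Sigma_j=(\tau^{-2}I+G_j)^{-1}$, and $\Sigma_1\succeq\tau^2(1+C_0)^{-1}I$. By the min-max principle, the ordered eigenvalues $\gamma_n'$ of $\Sigma_1^{1/2}(G_2-G_1)\Sigma_1^{1/2}$ satisfy $\gamma'_n\ge\tau^2\gamma_n/(1+C_0)$.

In suitable linear coordinates $(\theta_n)$, the two posterior covariances are $I$ and $\operatorname{diag}(1-\eta_n)$, where $\eta_n=\gamma_n'/(1+\gamma'_n)$. Moreover $y:=(\sum\eta_n^2)^{1/2}\ge c\tau^2\mathcal D$.

Use the loss $\mathbb I\{\sum\eta_n(\tilde\theta_n-\theta_n)^2>x\}$. By the inequality of Anderson (1955), the posterior mean is a Bayes rule. The Bayes risks are therefore $\mathbb P(X_1>x)$ and $\mathbb P(X_2>x)$, where
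$$X_1=\sum\eta_nZ_n^2,\qquad X_2=\sum\eta_n(1-\eta_n)Z_n^2$$
and the $Z_n$ are independent standard normal variables.

The means of $X_1$ and $X_2$ differ by $y^2$, and both variances are at most $2y^2$. So the difference of the Bayes risks has integral $y^2$ in $x$. By Chebyshev's inequality, at most $4y^2/(y+8)$ of this comes from outside $[\mathbb EX_2-y-8,\ \mathbb EX_1+y+8]$. That interval has length $y^2+2y+16$, so the supremum of the difference is at least $\psi(y)$.

Finally, one can simulate model 2 from model 1 and then apply the Bayes rule of model 2. Hence the difference of the Bayes risks is at most the Le Cam distance over $\Theta$ plus $\mathbb P(\theta\notin\Theta)$. $\square$

**Lemma 5.** *Assume A.2, let $p<\infty$, and fix $k$. Let $\mathcal T$ be a space of real trigonometric polynomials with frequencies $|m_k|\asymp M$ and $|m_l|\le C$ for $l\ne k$. Let $h\in\mathcal T$ be centered Gaussian, with covariance at most $I$ in $L^2(U)$. Then, with probability $1-O(M^{-c})$,*
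$$\|K^{-1}h\|_B\le CM^{s_k+\nu_k+1/2}.$$

**Proof.** It suffices to treat $q=1$ and $p\ge2$. Let $y_{\mathbf j}$ be the largest $\ell^2$ norm of the level-$\mathbf j$ coefficients of $K^{-1}h_0$, over $h_0\in\mathcal T$ with $\|h_0\|_{\mathbf 0}\le1$. By A.2, for every $\mathbf t'$,
$$y_{\mathbf j}\le C_{\mathbf t'}M^{t'_k+\nu_k}2^{-\mathbf j\cdot\mathbf t'}.$$
Given $\mathbf t$, take $t'_l=t_l+1$ for $l\neq k$. Take $t'_k=t_k+1$ if $2^{j_k}>M$, and $t_k'=t_k-1$ otherwise. Summing geometric series gives
$$\sum_{\mathbf j}2^{\mathbf j\cdot\mathbf t}y_{\mathbf j}\le C_{\mathbf t}M^{t_k+\nu_k}. \tag{15}$$

Each level-$\mathbf j$ coefficient of $K^{-1}h$ is Gaussian with standard deviation at most $y_{\mathbf j}$. The expected $\ell^p$ norm of that level is thus at most $C2^{|\mathbf j|/p}y_{\mathbf j}$. By (15), $\mathbb E\|K^{-1}h\|_B\le CM^{s_k+\nu_k+1/2}$.

Since $\|\cdot\|_{\ell^p}\le\|\cdot\|_{\ell^2}$, (15) also shows that $h\mapsto\|K^{-1}h\|_B$ is Lipschitz on $\mathcal T$ with constant $CM^{s_k+\nu_k+1/2-1/p}$. By the Gaussian Poincaré inequality, this bounds its standard deviation. Chebyshev's inequality completes the proof. $\square$

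**Lemma 6.** *Assume A.1–A.3, let $p<\infty$, and fix $k$. For all large $N$ and all $y\ge1$ there is a smooth $f\neq0$ with*
$$\|S_NKf\|\le Cy^{-\kappa_k}\|SKf\|,\qquad \|f\|_B\le C(yN)^{D_k/2-1/p'}\|SKf\|,$$
*where $C$ does not depend on $y$.*

**Proof.** Suppose $p\ge2$. Let $\mathcal T$ consist of the products of $\sin(2\pi Nx_k)$ with real trigonometric polynomials in $x_k$ of degree at most $N/2$. These functions vanish on the grid, and $\dim\mathcal T\ge N$. Apply Lemma 5 to a standard Gaussian element of $\mathcal T$. Some realization $h$ satisfies
$$\|h\|_{\mathbf 0}\ge\sqrt N/2,\qquad \|K^{-1}h\|_B\le CN^{s_k+\nu_k+1/2}.$$
Then $S_Nh=0$, and $\|Sh\|\ge cN^{\kappa_k+1/2}$ by (7). Since $s_k+\nu_k-\kappa_k=D_k/2-1/2>0$, the function $f=K^{-1}h$ works.

Suppose $p<2$. Consider the level with $J=2^{j_k}\in[yN,2yN)$ and $j_l=0$ for $l\ne k$. Each of its $\asymp J$ wavelets satisfies
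$$\|SK\Psi_\omega\|\asymp J^{\kappa_k-\nu_k},\qquad \|\Psi_\omega\|_B=J^{s_k+1/2-1/p},$$
and hence the second inequality.

Let $\Psi$ be a unit vector in their span. Then $\|K\Psi\|_{\mathbf t}\le C_{\mathbf t}J^{t_k-\nu_k}$. For $\mathbf m\in Q$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{\mathbf n}(K\Psi)_{\mathbf m+N\mathbf n}\Big|^2\le C\,\frac JN\,J^{-2\nu_k}\prod_{l\ne k}\langle m_l\rangle^{-2}.$$
Here we used $t_l=1$ for $l\ne k$, with $t_k=0$ on the terms where $|m_k+Nn_k|\le J$ and $t_k=1$ on the others.

The supremum of the left side over $\Psi$ equals its sum over the basis $\Psi_\omega$. By (8), and because $2\kappa_l-2<-1$,
$$\sum_\omega\|S_NK\Psi_\omega\|^2\le CJ^{1-2\nu_k}N^{2\kappa_k}.$$
Some $\omega$ therefore has $\|S_NK\Psi_\omega\|\le CJ^{-\nu_k}N^{\kappa_k}$. Take $f=\Psi_\omega$. $\square$

**Proof of Theorem 1.** In part (i) we may assume $p<\infty$, because $B^{\mathbf s+1/p}_{p,q}(A)\subset B^{\mathbf s}_{\infty,q}(A)$ and $p$ can be taken large. Fix any sequence $\varepsilon_N>0$ and put $z_N=\delta^2/\varepsilon_N^2$.

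*A general bound.* Let $\mathcal I=-\mathcal I$ be a set of frequencies with all $|m_l|\le N/4$. Let $\mathcal T$ be the real polynomials with these frequencies, normed by $\|\cdot\|_\kappa$. Put $f=\delta K^{-1}\theta$ for $\theta\in\mathcal T$. The information operators in (6) are $z_NS^*S$ and $S_N^*S_N$. By Lemma 1, $cI\preceq S^*S\preceq CI$ and $S_N^*S_N\preceq CI$ on $\mathcal T$.

The quantity $\mathcal D$ of Lemma 4 satisfies
$$\mathcal D^2\ge c\sum_{\mathbf m\in\mathcal I}\min\{1,(\rho_N(\mathbf m)-z_N)^2\}, \tag{16}$$
with $c$ independent of $\mathcal I$. Indeed, if $z_N$ exceeds a large constant, all the eigenvalues $\gamma_n$ have modulus at least $1$. Otherwise they are bounded, so $\mathcal D^2\ge c\sum\gamma_n^2$. The last sum dominates the sum of the squared diagonal entries in the complex orthonormal basis $\langle\mathbf m\rangle^{-\kappa}e_{\mathbf m}$, which gives (16). By Lemma 4,
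$$\Delta_N(\varepsilon_N)\ge\psi(c\tau^2\mathcal D)-\mathbb P\big(\|\delta K^{-1}\theta\|_B>A\big). \tag{17}$$

*The calibration.* Suppose $|z_N-1|$ stays away from zero along a subsequence. Take $\tau=1$ and a fixed set $\mathcal I$. By (9) and dominated convergence, $\rho_N(\mathbf m)\to1$ for each $\mathbf m$. The probability in (17) tends to zero. Since $\mathcal I$ can be arbitrarily large, (16) and (17) give $\Delta_N\to1$ along this subsequence. We may therefore assume $z_N\to1$.

*The aliasing case: $D_k\le a+2/p'$.* Suppose first that equality holds. In Lemma 6, fix $y$ with $Cy^{-\kappa_k}\le1/2$, and scale $f$ so that $\|SKf\|=c_0\delta$. For a small constant $c_0$, this $f$ lies in the ball, and $\|S_NKf\|\le c_0\delta/2$. The total variation distance between the hypotheses $0$ and $f$ then differs between the two Gaussian shift models by an amount bounded away from zero. This difference is at most $2\Delta_N$.

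If the inequality is strict, take $y=\log N$ and $\|SKf\|=\delta y^{\kappa_k/2}$. Then
$$\|f\|_B\to0,\qquad \|S_NKf\|/\delta\to0,\qquad \|SKf\|/\varepsilon_N\to\infty .$$
For fixed $n$, consider the equally likely hypotheses $f,2f,\dots,nf$. The sheet identifies the true one with probability tending to $1$. The grid does so with probability at most $1/n+o(1)$. Hence $\Delta_N\to1$.

*The spectral case: $a+2/p'\le D_k\le a\mu_k$.* Put
$$M=N^{a/D_k}=o(N),\qquad \eta=\max_{\mathbf b\in\mathcal B}M^{b_k}N^{-|\mathbf b|}=o(1).$$
Then $M\eta^2\ge1$, and $M\eta^2\to\infty$ if $D_k<a\mu_k$. Let $\mathcal B_*$ be the set of maximizers, which does not depend on $N$. Since $\eta\ge M^{-1/2}>N^{-1/2}$, every $\mathbf b\in\mathcal B_*$ has $b_l<1/2$ for $l\ne k$.

Fix positive integers $\mathbf m'=(m_l)_{l\ne k}$, and let $m_k=yM$ be an integer with $1\le y\le2$. We claim that, uniformly in $y$,
$$\frac{1-\rho_N(\mathbf m)}{\eta}=\Phi(y,\mathbf m')+o(1),\qquad \Phi(y,\mathbf m')=\sum_{\mathbf b\in\mathcal B_*}c_{\mathbf b}(0)\,y^{b_k}\prod_{l\ne k}\mathbb E_{m_l}|\lambda_l|^{b_l}. \tag{18}$$

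By Lemma 2, the event $\max_l|\lambda_l-m_l|>M^{2/3}$ has probability $O(M^{-2/3})=o(\eta)$. Since $\ell_N$ is bounded, we may discard this event in (9). On its complement, $\lambda/N\to0$ and $\lambda_k/M=y+o(1)$ uniformly. Thus (4) gives
$$\ell_N-1=\sum_{\mathbf b}(c_{\mathbf b}(0)+o(1))|\lambda/N|^{\mathbf b},\qquad (\ell_N-1)^2=o(1)\sum_{\mathbf b}|\lambda/N|^{\mathbf b}.$$
Lemma 2 also shows that the moments of $|\lambda_l-m_l|$ of each order below $1$ are bounded. If $b_l\ge1$ for some $l\ne k$, then $|\lambda/N|^{\mathbf b}\le|\lambda_l/N|^{1/2}$, whose mean is $O(N^{-1/2})=o(\eta)$. By independence, each remaining monomial contributes
$$M^{b_k}N^{-|\mathbf b|}\Big(c_{\mathbf b}(0)\,y^{b_k}\prod_{l\ne k}\mathbb E_{m_l}|\lambda_l|^{b_l}+o(1)\Big).$$
This proves (18).

Next we show that $\Phi$ is not constant. For $0<b<1$ we have $\mathbb E_m|\lambda_l|^b=m^b+O(1)$. The functions $m\mapsto\mathbb E_m|\lambda_l|^b$, $0\le b<1$, are therefore linearly independent, and so are the powers of $y$ on $[1,2]$. Hence the products in (18), together with the constant function, are linearly independent. Since $c_{\mathbf b}(0)\ne0$, $\Phi$ takes two different values.

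By continuity in $y$, there are two sets of $\asymp M$ frequencies each, with $M\le m_k\le2M$ and bounded $\mathbf m'$, such that all values of $\rho_N$ on the first exceed all values on the second by at least $c\eta$. Whatever $z_N$ is, $|\rho_N-z_N|\ge c\eta/2$ on one of the two sets. Let $\mathcal I$ be that set together with its negative. By (16), $\mathcal D^2\ge cM\eta^2$.

In $L^2(U)$, the covariance of $\delta\theta$ is at most $C\tau^2\delta^2M^{-2\kappa_k}I$. By Lemma 5, with probability tending to $1$,
$$\|\delta K^{-1}\theta\|_B\le C\tau\delta M^{s_k+\nu_k+1/2-\kappa_k}=C\tau\delta M^{D_k/2}=C\tau .$$
Fix $\tau\le1$ with $C\tau\le A$. Then (17) gives
$$\Delta_N(\varepsilon_N)\ge\psi(c\eta\sqrt M)-o(1).$$
This is bounded away from zero, and tends to $1$ if $D_k<a\mu_k$. The aliasing and spectral cases together prove (i) and (ii). $\square$

### 6.2 Proof of the upper bounds.

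**Proof of Theorem 2.** Choose $\tau$ with $a<2\tau<\min_kD_k-2/p'$. Then choose $\zeta<1$ with $2\tau\zeta>a$, so that $T^{-\tau}\le\delta N^{-c}$. By (12) and A.2, uniformly over the ball,
$$\|f\|_{\kappa-\nu+\tau}+\|Kf\|_{\kappa+\tau}\le C. \tag{19}$$

*Truncation.* For $\mathbf m\in Q$,
$$\langle\mathbf m\rangle^{2\kappa}\sum_{\mathbf n:\ \mathbf m+N\mathbf n\notin\Lambda}\langle\mathbf m+N\mathbf n\rangle^{-2(\kappa+\tau)}\le CT^{-2\tau}.$$
Indeed, the term $\mathbf n=0$, if present, is at most $T^{-2\tau}$. The other terms sum to $O(N^{-2\tau})$, because $\kappa_k+\tau>1/2$. By Lemma 1, the Cauchy–Schwarz inequality and (19),
$$\|S(Kf-\theta)\|+\|S_N(Kf-\theta)\|\le CT^{-\tau}\le C\delta N^{-c}. \tag{20}$$
So replacing $Kf$ by $\theta$ in (6) costs $O(N^{-c})$ in total variation.

On polynomials with frequencies in $\Lambda$, normed by $\|\cdot\|_\kappa$, Lemma 3 and the bound $|\Lambda|\le LT$ give
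$$\|\Gamma_1\|\le L\sum_{\mathbf b}(T/N)^{|\mathbf b|}\to0,\qquad \|\Gamma_2\|_{\rm HS}^2\le LT/N\to0, \tag{21}$$
where HS denotes the Hilbert–Schmidt norm. In particular, $\|S_Nh\|\ge\|Sh\|/2$ for all such polynomials when $N$ is large.

*Estimation of the drift difference.* We show that the estimator (11) satisfies
$$\sup_f\mathbb E\|\tilde d-d\|^2\le C\delta^2N^{-c}. \tag{22}$$
Let $f_T$ be the part of $f$ at the levels with $2^{|\mathbf j|}\le T$. Then
$$\tilde d-d=\Gamma_2(\tilde\theta-\theta)+\Gamma_1\Pi K(f_T-f)+\Gamma_1\Pi K(\tilde f-f_T).$$
By (7), the covariance of $\tilde\theta$ in $H^\kappa$ is at most $C\delta^2I$. So the first term has mean square at most $L\delta^2T/N$. The second has norm at most $CT^{-\tau}$, by (19) and (21).

For the third term, we use the usual thresholding argument. If $|\tilde\beta_\omega-\beta_\omega|\le\frac12\sigma_{\mathbf j}\log N$, the thresholded coefficient has error at most $3\min\{|\beta_\omega|,\sigma_{\mathbf j}\log N\}$. Otherwise its error is at most $3|\tilde\beta_\omega-\beta_\omega|$. By the Gaussian tail bound, its mean squared error is at most
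$$L\min\{\beta_\omega^2,\sigma_{\mathbf j}^2\}+C\sigma_{\mathbf j}^2N^{-2}.$$
Since $\min\{x^2,1\}\le|x|^{p'}$, (12) gives, at each level,
$$\sum_\omega\min\{\beta_\omega^2/\sigma_{\mathbf j}^2,1\}\le C\,2^{|\mathbf j|}\min\big\{1,(N^a2^{-\mathbf j\cdot\mathbf D})^{p'/2}\big\}.$$
Write $2^{j_k}=N^{y_k}$, so that $\mathbf y$ lies in the simplex $\{\mathbf y\ge0,\ |\mathbf y|\le\zeta\}$. There are at most $L$ levels. By (10) and A.2,
$$\mathbb E\|\Gamma_1\Pi K(\tilde f-f_T)\|^2\le L\sum_{\mathbf b}N^{-2|\mathbf b|}\,\mathbb E\|\tilde f-f_T\|^2_{\kappa-\nu+\mathbf b}\le L\delta^2\Big(N^{-1}+\max_{\mathbf b,\mathbf y}N^{\Xi_{\mathbf b}(\mathbf y)}\Big),$$
where
$$\Xi_{\mathbf b}(\mathbf y)=2\mathbf b\cdot\mathbf y-2|\mathbf b|+|\mathbf y|-\frac{p'}2(\mathbf y\cdot\mathbf D-a)_+ .$$

Since $\zeta D_k>a$ for all $k$, the hyperplane $\mathbf y\cdot\mathbf D=a$ cuts the simplex into two polytopes with vertices among $0$, $(a/D_k)\mathbf u_k$ and $\zeta\mathbf u_k$. The function $\Xi_{\mathbf b}$ is affine on each. Its values at these vertices are
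$$-2|\mathbf b|,\qquad \frac{a(1+2b_k)}{D_k}-2|\mathbf b|,\qquad 2(\zeta b_k-|\mathbf b|)-\frac{p'}2\Big(\zeta\Big(D_k-\frac2{p'}\Big)-a\Big).$$
All three are negative: the second because $D_k>a\mu_k$, and the third by the choice of $\zeta$. This proves (22).

*The randomization.* Projecting $\tilde d$ on the finite-dimensional real space of all possible values of $d$ does not increase its error, so we assume it lies there.

Each of the observations $S\theta+\sqrt2\delta Z$ and $S_N\theta+\sqrt2\delta Z$ can be converted to $S\theta+3\delta Z$. For the first, add noise. For the second, first apply the map $S_Nh\mapsto Sh$, defined on polynomials with frequencies in $\Lambda$ and extended by zero on the orthogonal complement. Its norm is at most $2$, so noise can again be added.

By (20) and (22), these two observations therefore admit randomized estimators $\tilde d_1$ and $\tilde d_2$, respectively, with
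$$\sup_f\mathbb E\min\{1,\|\tilde d_j-d\|/\delta\}\le CN^{-c}. \tag{23}$$

Given $X=S\theta+\delta Z$, take an independent white noise $Z'$ and set $X'=X+\delta Z'$ and $X''=X-\delta Z'$. These are independent copies of $S\theta+\sqrt2\delta Z$. Put
$$Y''=X''+\tilde d_1(X'),\qquad Y'=X'+\tilde d_2(Y'').$$

Given $X'$, the law of $Y''$ is within $\min\{1,\|\tilde d_1-d\|/\delta\}$ of that of $S_N\theta+\sqrt2\delta Z$ in total variation. By (23), at a cost $O(N^{-c})$ we may treat $Y''$ as having exactly that law and being independent of $X'$. Conditioning now on $Y''$, the same argument shows that $(Y',Y'')$ is within $O(N^{-c})$ of two independent copies of $S_N\theta+\sqrt2\delta Z$.

Hence $(Y'+Y'')/2$ is within $O(N^{-c})$ of $S_N\theta+\delta Z$. For the reverse direction, exchange the two estimators and subtract them instead of adding. $\square$

### 6.3 Proofs of Lemmas 1–3.

**Proof of Lemma 1.** Take $\chi\in C_c^\infty(\mathbb R^r)$ equal to $1$ on $U$. For every finite measure $u$ on $U$ we have $\hat u=\hat u*\hat\chi$, so
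$$|\hat u(\mathbf m)|^2\le C\int|\hat u(\lambda)|^2|\hat\chi(\mathbf m-\lambda)|\,d\lambda .$$
Multiply by $\langle\mathbf m\rangle^{-2\kappa}$, which is at most $\langle\lambda\rangle^{-2\kappa}\langle\mathbf m-\lambda\rangle^{2\kappa}$, and sum over $\mathbf m$. Since $\hat\chi$ decays rapidly, $\|u\|_{-\kappa}^2\le C\int|\hat u|^2w$.

If $u$ is carried by the grid, then $\hat u$ is $N$-periodic. Sum only over $\mathbf m\in Q$ and fold the integral onto $Q$, using $\langle\lambda_k+Nn\rangle\ge\langle\lambda_k\rangle$ for $\lambda\in Q$. This gives
$$\sum_{\mathbf m\in Q}\langle\mathbf m\rangle^{-2\kappa}|\hat u(\mathbf m)|^2\le C\int_Q|\hat u|^2w\ell_N .$$
Since $\int\bar h\,du=\sum_{\mathbf m\in Q}\hat u(\mathbf m)\sum_{\mathbf n}\bar h_{\mathbf m+N\mathbf n}$, (8) follows from (5) by duality.

By taking tensor products, it suffices to prove $\int|\hat u|^2w\le C\|u\|_{-\kappa}^2$ for $r=1$. There
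$$\hat u(\lambda)=\frac{1-e^{-2\pi\mathrm i\lambda}}{2\pi\mathrm i}\sum_m\frac{\hat u(m)}{\lambda-m}.$$
For an integer $n$ and $|\lambda-n|\le1/2$, it follows that
$$|\hat u(\lambda)|\le C\Big|\sum_{m\ne n}\frac{\hat u(m)}{n-m}\Big|+C\sum_m\frac{|\hat u(m)|}{\langle n-m\rangle^2}.$$
The integral of $w$ over this interval is $\asymp\langle n\rangle^{-2\kappa}$, which is a discrete $A_2$ weight because $2\kappa<1$. The discrete Hilbert transform is bounded on $\ell^2$ with any such weight (Hunt, Muckenhoupt and Wheeden, 1973). The second operator is bounded by Young's inequality, because $\sum\langle n\rangle^{\kappa-2}<\infty$. This proves the first relation in (7), and the second is its dual. $\square$

**The reproducing kernel.** We use the following result of Dzhaparidze and van Zanten (2005; proof of Lemma 3.1, Theorem 4.1 and Section 6). Their theory also underlies the work of Schmidt-Hieber (2014).

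For $r=1$, the closure of $\{\hat u:u\in L^2[0,1]\}$ in $L^2(w)$ has a reproducing kernel $R_m(\lambda)$. In the variables $x=-2\pi m$ and $y=-2\pi\lambda$, it is a constant multiple of
$$\int_0^1\overline{\varphi(tx)}\varphi(ty)\,t^{-2\kappa}dt=\frac{\overline{\varphi(x)}\varphi(y)-e^{\mathrm i(y-x)}\varphi(x)\overline{\varphi(y)}}{\mathrm i(y-x)},$$
where $\varphi$ is entire and $|\varphi(x)|\le C\langle x\rangle^\kappa$ on $\mathbb R$.

Using the left side when $|\lambda-m|\le1$ and the right side otherwise, we obtain
$$Se_m=\sqrt w\,R_m,\qquad |R_m(\lambda)|\le C\frac{\langle m\rangle^\kappa\langle\lambda\rangle^\kappa}{\langle\lambda-m\rangle}. \tag{24}$$
In dimension $r$, $Se_{\mathbf m}$ is the tensor product of these functions. Note that $v(\lambda)=\sqrt{w(\lambda)}\langle\lambda\rangle^\kappa$ satisfies $\int_n^{n+1}v^2\le C$ for all $n$.

We now approximate $S_Ne_{\mathbf m}$ from two sides, in the spirit of the hypercircle method of Prager and Synge (1947). Let $P_N$ be the orthogonal projection on $\mathcal M_N$.

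**Lemma 7.** *If all $|m_k|\le N/4$, there are functions $V^\pm_{\mathbf m}$ supported in $Q$ such that*
$$\ell_N^{1/2}V^+_{\mathbf m}\in\mathcal M_N,\qquad P_N(\ell_N^{-1/2}V^-_{\mathbf m})=S_Ne_{\mathbf m},\qquad \|V^\pm_{\mathbf m}-Se_{\mathbf m}\|\le CN^{-1/2}\langle\mathbf m\rangle^\kappa .$$

**Proof.** The first property says that $V^+_{\mathbf m}=\mathbb I_Q\sqrt w\,\hat u$ for some grid measure $u$. The second says that $(\sqrt w\,\hat u,V^-_{\mathbf m})=\hat u(\mathbf m)$ for every grid measure $u$. Neither involves $\ell$, and both pass to tensor products. So does the error bound, since $\|Se_m\|\le C\langle m\rangle^\kappa$. We may thus take $r=1$.

By (24), the part of $Se_m$ outside $Q$ has norm at most $CN^{-1/2}\langle m\rangle^\kappa$. For $\lambda\in Q$ and $n\ne0$,
$$|R_m(\lambda+Nn)|\le C\langle m\rangle^\kappa(N|n|)^{\kappa-1}. \tag{25}$$

Define
$$V_m^-=\mathbb I_Q\,w^{-1/2}\sum_n(wR_m)(\cdot+Nn).$$
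The function $wR_m$ is integrable. The reproducing property gives $\int e_\lambda(x)(wR_m)(\lambda)\,d\lambda=e_m(x)$ for almost every $x\in[0,1]$, and by continuity for all such $x$. Evaluating at the grid points gives the second property. By (25) and $\kappa>0$, the terms $n\ne0$ contribute at most $C\langle m\rangle^\kappa/N$ to $V^-_m$ at each point of $Q$. This gives the error bound for $V^-_m$.

Next let $\phi(y)=\int_0^1e^{-2\pi\mathrm iyx}dx$ and $F(\lambda)=R_m(\lambda)\phi((\lambda-m)/N)$. Define
$$V^+_m=\mathbb I_Q\sqrt w\sum_nF(\cdot+Nn).$$
Suppose $R_m$ is replaced by $\hat u$ with $u\in L^2[0,1]$. Then $F$ is the Fourier transform of $u*(Ne_m\mathbb I_{[0,1/N]})$, a continuous function that vanishes outside $(0,1+1/N)$. Hence $\int F(\lambda)e^{2\pi\mathrm i\lambda l/N}d\lambda=0$ for all integers $l\notin\{1,\dots,N\}$.

This identity extends to $R_m$. Indeed, $\int|\phi((\lambda-m)/N)|^2w^{-1}\,d\lambda<\infty$, so multiplication by this factor is continuous from $L^2(w)$ to $L^1$. The periodization of $F$ is therefore a combination of $e^{-2\pi\mathrm i\lambda l/N}$, $1\le l\le N$. This is the first property.

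Finally, $|\phi(y)-1|\le C|y|$ and $|\phi(y)|\le C/\langle y\rangle$. Together with (24) and (25), these give on $Q$
$$\Big|\sum_nF(\lambda+Nn)-R_m(\lambda)\Big|\le C\langle m\rangle^\kappa N^{\kappa-1}.$$
Since $\int_Qw\le CN^{1-2\kappa}$, the error bound for $V^+_m$ follows. $\square$

**Proof of Lemma 2.** By (7) and (24), the density of $\lambda$ is a product of factors bounded by $Cv^2(\lambda_k)\langle\lambda_k-m_k\rangle^{-2}$. This proves the first statement.

Put $F_\pm=\ell_N^{\pm1/2}V_{\mathbf m}^\pm$. Since $F_+\in\mathcal M_N$ and $P_NF_-=S_Ne_{\mathbf m}$,
$$2\operatorname{Re}(F_-,F_+)-\|F_+\|^2\le\|S_Ne_{\mathbf m}\|^2\le\|F_-\|^2 .$$
Replace $V^\pm_{\mathbf m}$ by $Se_{\mathbf m}$ using Lemma 7, and divide by $\|Se_{\mathbf m}\|^2$. This gives
$$\mathbb E_{\mathbf m}(2-\ell_N)-CN^{-1/2}\le\rho_N(\mathbf m)\le\mathbb E_{\mathbf m}\ell_N^{-1}+CN^{-1/2}.$$
Since $\ell_N^{-1}-(2-\ell_N)=(\ell_N-1)^2/\ell_N$, (9) follows. $\square$

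**Proof of Lemma 3.** Extend $e_{\mathbf m}\mapsto V^\pm_{\mathbf m}$ to linear maps $V^\pm$. By Lemma 7,
$$S_N-S=P_N(\ell_N^{-1/2}V^--S)+(I-P_N)(\ell_N^{1/2}V^+-S).$$
Moreover,
$$\ell_N^{\pm1/2}V^\pm-S=\ell_N^{\pm1/2}(V^\pm-S)+(\ell_N^{\pm1/2}-1)S .$$
The first term on the right satisfies the bound required of $\Gamma_2$. By A.1, $\ell_N^{\pm1/2}-1$ is a bounded function times $\mathbb I_Q\sum_{\mathbf b}N^{-|\mathbf b|}\langle\lambda\rangle^{\mathbf b}$. So it suffices to decompose each operator
$$W=\mathbb I_QN^{-|\mathbf b|}\langle\lambda\rangle^{\mathbf b}S .$$

Let $r=1$. By (24), the operator $N^bW$ maps the unit vector $\langle m\rangle^{-\kappa-b}e_m$ of $H^{\kappa+b}$ to a function bounded by
$$C\,\mathbb I_Q\,v(\lambda)\frac{\langle\lambda\rangle^b}{\langle m\rangle^b\langle\lambda-m\rangle}.$$
Split this function into a near part, where $\langle\lambda\rangle\le2\langle m\rangle$, and the remaining far part.

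The near parts are bounded by $Cv(\lambda)/\langle\lambda-m\rangle$. Integrating over unit intervals and applying Young's inequality shows that they define an operator of norm at most $C\log N$.

The far part for a given $m$ has squared norm at most
$$C\langle m\rangle^{-2b}\sum_{\langle m\rangle\le n\le N}n^{2b-2}.$$
If $b\le1/2$, this is at most $L/\langle m\rangle$, so the far parts define an operator of Hilbert–Schmidt norm at most $L$. If $b>1/2$, it is at most $C\langle m\rangle^{-2b}N^{2b-1}$, so the far part of $We_m$ has norm at most $CN^{-1/2}\langle m\rangle^\kappa$. In both cases $W=W'+W''$ with
$$\|W'h\|\le LN^{-b}\|h\|_{\kappa+b},\qquad \|W''e_m\|\le CN^{-1/2}\langle m\rangle^\kappa .$$

In dimension $r$, $W$ is the tensor product of $r$ such sums. Expand the product. The term containing only factors $W'$ satisfies the bound for $\Gamma_1$. Every other term contains a factor $W''$ and satisfies the bound for $\Gamma_2$, because $\|W'e_m\|\le L\langle m\rangle^\kappa$. $\square$
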